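# Limits of Adaptive Shifting in Gaussian–Hermite Empirical Null Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The `TRAIL_BIC` procedure of Kim, Kim and Park (2026) fits the pooled conditional null of a Gaussian factor model by a nonnegative Gaussian–Hermite density with a shifted reference. Its theory covers only the unshifted fit. We determine what shifting can achieve at a fixed even order $k$. Let $A_j$ be the mean absolute $j$th power of the inner products between loading vectors. With residual variances bounded away from zero, the best expected Kolmogorov error has order $A_k^{1/2}$ for a fixed finite grid of shifts containing zero, and $A_{k+2}^{1/2}$ for unrestricted shifts. If the inner products are nonnegative, it has order $A_{k+1}^{1/2}$ for nonnegative shifts. These orders are uniform in the number of tests, the factor dimension and the loadings. The lower bounds apply to every estimator with values in the shifted family. We also show that selecting the shift can destroy error control. With the published tuning parameters, and each candidate initialized at its conditional likelihood fit, `TRAIL_BIC` is inconsistent for independent standard normal statistics, and its false discovery rate under this global null tends to one.

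## 1 Introduction

When many correlated hypotheses are tested together, the histogram of the null statistics can be far from standard normal even though every margin is standard normal. Empirical null methods therefore estimate the null distribution before applying a false discovery rate (FDR) procedure (Efron, 2004, 2007). Under Gaussian dependence, Schwartzman (2010) expanded the realized null in Hermite polynomials and expressed the coefficient variances through moments of the correlations. Azriel and Schwartzman (2015) and Delattre and Roquain (2016) developed the associated limit theory, and Sun and Stephens (2018) fitted truncated expansions to data.

A truncated expansion must be nonnegative to define a null distribution. The admissible coefficient region was studied by Barton and Dennis (1952), Jondeau and Rockinger (2001) and Lin and Zhang (2022). Kim, Kim and Park (2026), henceforth KKP, enlarge the nonnegative family by shifting its Gaussian reference. Their `TRAIL_BIC` procedure replaces the contaminated tail with pseudo-observations, and then selects the shift and the order by a BIC-type score. They prove consistency and asymptotic FDR control for a regularized version with no shift and no selection. They illustrate the benefit of shifting by examples and leave its analysis open.

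This leaves two questions: how many Hermite terms a shift can replace, and whether the guarantees survive its selection. To our knowledge, neither has been answered.

We answer the first for each fixed even order, up to constant factors and under the residual variance floor of KKP. A fixed finite grid of shifts is worth no additional term. An unrestricted shift is worth exactly two. A nonnegative shift is worth exactly one when the loadings have nonnegative inner products. The bounds hold for each loading configuration, not only for a least favorable one.

We answer the second negatively. Take the published tuning parameters and start each candidate at its conditional likelihood fit. For independent standard normal statistics, every unshifted candidate is correctly specified, yet a positive shift is selected with probability tending to one. The FDR of the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995) then tends to one.

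Section 2 defines the target and the fitted family, and Section 3 describes the procedures. Section 4 states the results, and Section 5 discusses their scope. Complete proofs follow in the supplementary note.

## 2 Model Setup

### 2.1 Pooled conditional null distribution

We observe statistics $Z_1,\ldots,Z_n$ for right-sided tests. The $n_0$ null statistics satisfy
$$Z_i=\ell_i^{\mathsf T}U+\varepsilon_i,\qquad i\in\mathcal H_0 .$$
Here $U\sim N_d(0,I_d)$ and the loadings are deterministic. The residual vector is centered Gaussian and independent of $U$, with variances $1-\|\ell_i\|^2\ge0$. Write $\phi$ and $\Phi$ for the standard normal density and CDF, and $\operatorname{He}_j$ for the probabilists' Hermite polynomials. The pooled conditional null and its Hermite moments are
$$\overline F(z)=\frac1{n_0}\sum_{i\in\mathcal H_0}\mathbb P(Z_i\le z\mid U),\qquad W_j=\int\operatorname{He}_j\,d\overline F .$$
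We measure dependence by
$$A_j=\frac1{n_0^2}\sum_{i,i'\in\mathcal H_0}|\ell_i^{\mathsf T}\ell_{i'}|^j .$$
The sequence $A_j$ is nonincreasing, and $A_j^{1/j}$ is nondecreasing.

Put $E_i(t)=\exp(t\ell_i^{\mathsf T}U-t^2\|\ell_i\|^2/2)$. Then
$$\sum_{j\ge0}\frac{W_jt^j}{j!}=\frac1{n_0}\sum_iE_i(t),\qquad \mathbb E\prod_aE_{i_a}(t_a)=\exp\Big(\sum_{a<a'}t_at_{a'}\ell_{i_a}^{\mathsf T}\ell_{i_{a'}}\Big).\tag{1}$$
Hence the $W_j$ are orthogonal and $\mathbb EW_j^2\le j!A_j$. Equality holds if $j$ is even or all inner products are nonnegative.

### 2.2 Shifted Gaussian–Hermite family

Fix an even $k\ge2$. For $c\in\mathbb R$ and $Q(t)=\sum_{j=0}^k\beta_jt^j$ with $\beta_0=1$, let
$$f_{c,Q}(z)=\phi(z+c)\sum_{j=0}^k\beta_j\operatorname{He}_j(z+c).$$
Its Hermite moments $\mu_j=\int\operatorname{He}_jf_{c,Q}$ satisfy
$$\sum_{j\ge0}\mu_jt^j/j!=e^{-ct}Q(t).\tag{2}$$
Call $Q$ admissible if $f_{0,Q}\ge0$. Let $\mathcal G_k(\mathscr C)$ consist of the CDFs $F_{c,Q}$ with $c\in\mathscr C$ and $Q$ admissible. This is the family fitted by KKP, and it contains all lower orders. Its best possible error is
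$$\Delta_k(\mathscr C)=\inf_{G\in\mathcal G_k(\mathscr C)}\|G-\overline F\|_\infty .$$
The infimum is taken after $U$ is realized. Every estimator with values in $\mathcal G_k(\mathscr C)$ therefore has error at least $\Delta_k(\mathscr C)$, whatever information it uses.

## 3 Shift Selection Procedures

### 3.1 Motivation

An unshifted expansion matches $W_1,\ldots,W_k$ by taking $\beta_j=W_j/j!$. Nonnegativity requires $\beta_k\ge0$, whereas $W_k$ has mean zero. The last coefficient is therefore often unusable.

Consider instead the shift
$$c^\circ\in\operatorname*{argmin}_{c\in\mathbb R}\int\operatorname{He}_{k+2}(z+c)\,d\overline F(z).\tag{3}$$
Stationarity at $c^\circ$ allows an order-$k$ expansion to match $k+1$ moments. We show that global minimality also makes the matching polynomial $Q$ nonnegative. In this way one parameter replaces two terms.

### 3.2 Fitting from the center

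The rule (3) uses the unknown target. For an estimator, fix a cutoff $b$ and let $\mathbb F_n$ be the empirical CDF of all observations. Let $(\widetilde a,\widetilde F)$ minimize, to within $1/n$,
$$\sup_{z\le b}|\mathbb F_n(z)-aG(z)|\quad\text{over }a\ge0,\ G\in\mathcal G_k(\mathscr C).\tag{4}$$

### 3.3 Selection on reconstructed data

We recall `TRAIL_BIC` on the original data scale. Let $\mathcal C_bf$ and $\mathcal T_bf$ be the normalized restrictions of a density $f$ to $(-\infty,b]$ and $(b,\infty)$. The center $\mathcal X_0$ consists of the $\lfloor qn\rfloor$ smallest observations, and $b_n$ is its maximum. Its conditional log-likelihood is $\sum_{z\in\mathcal X_0}\log\mathcal C_{b_n}f(z)$.

For each candidate $(c,k)\in\mathscr C\times\mathscr K$, start with an admissible density and the sampling boundary $b_n$. Each of $T$ stages has three steps.

1. Draw $M$ independent batches from the current density, conditioned to exceed the current boundary. Each batch brings the total number of pseudo-observations, including those already retained, to $n-\lfloor qn\rfloor$.
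2. Refit each completed dataset by weighted maximum likelihood, and average the $M$ fitted densities. The center receives total weight equal to the current fitted probability of $(-\infty,b_n]$. The pseudo-observations share the remaining weight equally.
3. Average corresponding order statistics of the batches. Retain a prescribed number of the smallest values, and move the boundary to the next value. The last stage retains all values.

Writing $\widehat f_{c,k}$ for the final density and $\mathcal X_{c,k}^{(m)}$ for the final completed datasets, the procedure maximizes
$$\overline{\mathrm{BIC}}_{c,k}=\frac1M\sum_{m=1}^M\sum_{z\in\mathcal X_{c,k}^{(m)}}\log\widehat f_{c,k}(z)-\frac k2\log n .\tag{5}$$
Let $\widehat c$ and $\widehat F$ be the selected shift and CDF. BH is applied at level $\alpha\in(0,1)$ to the values $1-\widehat F(Z_i)$. We take all likelihood maximizations to be exact.

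## 4 Theoretical Results

### 4.1 Lower bounds for shifted families

We begin with bounds that require no variance floor and no condition on residual dependence.

**Theorem 1 (Limits of shifting).** *Fix an even $k\ge2$ and consider one of the following cases:*

- *(a) $\mathscr C$ is finite and contains zero, and $r=k$;*
- *(b) $\mathscr C=[0,\infty)$, all $\ell_i^{\mathsf T}\ell_{i'}\ge0$, and $r=k+1$;*
- *(c) $\mathscr C=\mathbb R$ and $r=k+2$.*

*There is $\delta>0$, depending only on $k$ and $\mathscr C$, such that for every $n_0$, every $d$ and every loading configuration allowed in that case,*
$$\mathbb P\{\Delta_k(\mathscr C)\ge\delta A_r^{1/2}\}\ge\delta .$$

*Proof.* Given in Section S2. ∎

Case (a) applies to `TRAIL_BIC` with $k=\max\mathscr K$. No change to the initializer, the reconstruction or the selection score can evade it.

The theorem also covers the empirical CDF $\mathbb F_0$ of the null statistics under any Gaussian correlation matrix. Choose unit loadings whose Gram matrix is that correlation matrix, so that $\overline F=\mathbb F_0$. The theorem then bounds from below the Kolmogorov distance of the fitted null $p$-values from uniformity.

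### 4.2 Attainment

**Theorem 2 (Matching approximations).** *Fix an even $k\ge2$, and suppose $1-\|\ell_i\|^2\ge\sigma_*^2>0$ for all $i$. For*
$$(\mathscr C,r)=(\{0\},k),\quad([0,1],k+1),\quad([-1,1],k+2),$$
*we have $\mathbb E\Delta_k(\mathscr C)\le C_k\sigma_*^{-1}A_r^{1/2}$. The same bound holds with the $L^1$ distance between densities in place of the Kolmogorov distance.*

*Proof.* Given in Section S3. ∎

Under the variance floor, Theorems 1 and 2 give the following exact orders for $\mathbb E\Delta_k(\mathscr C)$.

| Shifts | Loadings | Exact order | Order when all $\ell_i=\sqrt\rho$ |
|---|---|---|---|
| Fixed finite grid containing $0$ | Arbitrary | $A_k^{1/2}$ | $\rho^{k/2}$ |
| $[0,\infty)$ | Nonnegative inner products | $A_{k+1}^{1/2}$ | $\rho^{(k+1)/2}$ |
| $\mathbb R$ | Arbitrary | $A_{k+2}^{1/2}$ | $\rho^{(k+2)/2}$ |

In particular, $\mathbb E\Delta_k(\mathbb R)\asymp\mathbb E\Delta_{k+2}(\{0\})$, with constants depending only on $k$ and $\sigma_*$.

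The sign condition in the middle row cannot be dropped. If half the loadings equal $\sqrt\rho$ and half equal $-\sqrt\rho$, the objective in (3) is even. A nonnegative shift then attains $\rho^{(k+2)/2}$.

The estimator (4) reaches these orders up to sampling error and contamination.

**Corollary 1 (Attainment from the center).** *In the setting of Theorem 2, let $N_1$ be the number of nonnull statistics not exceeding $b$. Then*
$$\mathbb E\|\widetilde F-\overline F\|_\infty\le C_{k,b}\Big\{\frac{A_r^{1/2}}{\sigma_*}+\mathbb E\|\mathbb F_0-\overline F\|_\infty+\frac{1+\mathbb EN_1}{n_0}\Big\}.$$

*Proof.* Given in Section S5. ∎

### 4.3 Multiple testing after shift selection

KKP use $q=0.85$, $\mathscr C=\{0,1,\ldots,4\}$, $\mathscr K=\{2,4,\ldots,16\}$, $T=3$ and $M=5$. Their algorithm permits any admissible initializer. We use the conditional likelihood fit, whose regularized counterpart is the limit of reconstruction in their Theorem 1.

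**Theorem 3 (Failure of BIC-type selection).** *Let the null statistics be independent $N(0,1)$ variables with $n_0/n\to\pi_0$. Suppose that, with probability tending to one, the center contains no nonnull statistic. Run `TRAIL_BIC` with*

- *$q=0.85$ and fixed finite candidate sets satisfying $\{0,1\}\subset\mathscr C\subset[0,\infty)$ and $16\in\mathscr K$;*
- *fixed $T$ and $M$, and retention counts whose proportions have positive limits;*
- *each candidate initialized at a maximizer of its conditional log-likelihood.*

*There are an absolute constant $\pi_*\in(0.85,1)$ and a constant $\delta=\delta(\mathscr C,\mathscr K,\alpha)>0$ such that, for $\pi_0\in[\pi_*,1]$,*
$$\mathbb P\{\widehat c>0,\ \|\widehat F-\Phi\|_\infty\ge\delta\}\to1,\qquad \liminf_{n\to\infty}\operatorname{FDR}\ge1-\frac{1-\pi_0}{\delta}.$$
*In particular, the FDR tends to one under the global null.*

*Proof.* Given in Section S4. ∎

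The theorem allows independent $N(\log n,1)$ signals. The limiting FDR can thus be arbitrarily close to one even with a positive proportion of well separated signals. The proof is unchanged for any penalty of order $o(n)$ in (5). By Corollary 1, the estimator (4) with $b=1$ and shifts in $[-1,1]$ is consistent in this example.

The cause is that each candidate is scored on its own pseudo-observations, which rewards a tail of low entropy. Entropy terms of this kind are familiar from completed-data criteria (Biernacki, Celeux and Govaert, 2000; Ibrahim, Zhu and Tang, 2008). We prove that here the reward outweighs the loss of fit, and that it favors tails that are too light.

## 5 Discussion

At a fixed order and under a variance floor, improving the order of the error requires arbitrarily small shifts. Obtaining the full gain for all loadings requires shifts of both signs. Even then, the gain is that of moving to the next even Hermite order.

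The constants in Theorem 1 come from compactness and are not explicit. The theorem does not treat $k\to\infty$, and it allows constant-factor gains, which may matter under strong dependence. Theorem 3 is asymptotic and concerns the stated initializer. It does not conflict with the unshifted theorems of KKP or with their simulations at $n=550$. It does rule out extending their guarantees to `TRAIL_BIC` with an arbitrary admissible initializer.

## References

Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *J. Amer. Statist. Assoc.* 110, 1217–1228.

Barton, D. E. and Dennis, K. E. (1952). The conditions under which Gram–Charlier and Edgeworth curves are positive definite and unimodal. *Biometrika* 39, 425–427.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57, 289–300.

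Biernacki, C., Celeux, G. and Govaert, G. (2000). Assessing a mixture model for clustering with the integrated completed likelihood. *IEEE Trans. Pattern Anal. Mach. Intell.* 22, 719–725.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22, 302–324.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1–38.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* 99, 96–104.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* 102, 93–103.

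Ibrahim, J. G., Zhu, H. and Tang, N. (2008). Model selection criteria for missing-data problems using the EM algorithm. *J. Amer. Statist. Assoc.* 103, 1648–1658.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jondeau, E. and Rockinger, M. (2001). Gram–Charlier densities. *J. Econom. Dynam. Control* 25, 1457–1483.

Kim, K., Kim, J. and Park, J. (2026). Empirical null estimation via adaptive shifting and tail reconstruction for large-scale multiple testing. arXiv:2611.30122.

Lin, W. and Zhang, J. E. (2022). The valid regions of Gram–Charlier densities with high-order cumulants. *J. Comput. Appl. Math.* 407, 113945.

Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.* 123, 651–674.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130–132.

Schwartzman, A. (2010). Comment on "Correlated $z$-values and the accuracy of large-scale statistical estimates." *J. Amer. Statist. Assoc.* 105, 1059–1063.

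Sun, L. and Stephens, M. (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

---

# Supplementary Note

## S1 Notation and standard facts

Constants $C$ may change between lines and depend only on $k$ unless stated otherwise. We use three dimension-free facts. In the first two, $Y$ is a nonzero polynomial of degree at most $j$ in $U$.

- **Hypercontractivity** (Janson, 1997, Chapter 5). The norms $\|Y\|_p$, $1\le p<\infty$, are equivalent, with constants depending only on $j$ and $p$. For $p\ge2$, $\|Y\|_p\le(p-1)^{j/2}\|Y\|_2$.
- **Anticoncentration** (Carbery and Wright, 2001, Theorem 8). For $\eta>0$, $\mathbb P(|Y|\le\eta\|Y\|_2)\le C_j\eta^{1/j}$.
- **Integration by parts.** The operator $\mathcal L=\sum_a\partial_a^2-u\cdot\nabla$ satisfies $\mathbb E[g\mathcal Lh]=-\mathbb E[\nabla g\cdot\nabla h]$ for smooth functions with polynomially bounded derivatives. Also, $\mathcal LW_j=-jW_j$.

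Combining these tools to study limits of Gaussian polynomials follows Nourdin and Poly (2013).

The admissible $Q$ form a compact set, because the set is closed and $\|f_{0,Q}\|_1=1$ on it. Consequently,
$$0\le f_{c,Q}(z)\le C\phi(z+c)(1+|z+c|)^k\quad\text{for admissible }Q.\tag{S1}$$
Near-minimizers for $\Delta_k$ are chosen measurably from a countable dense set of parameters.

For any $(c,Q)$, admissible or not, put $\tau=\max(|c|,\max_{1\le j\le k}|\beta_j|^{1/j})$. By (2), $|\mu_j|\le(k+1)j^k\tau^j$ for $j\ge1$. Thus
$$\sum_{j\ge m}\mu_j^2/j!\le C\tau^{2m}\qquad(m\ge1,\ \tau\le1).\tag{S2}$$
Conversely,
$$\tau\le C\max_{1\le j\le k+1}|\mu_j|^{1/j}.\tag{S3}$$
Indeed, both sides scale by $\lambda$ under $(c,\beta_j)\mapsto(\lambda c,\lambda^j\beta_j)$. If the right side vanishes, then $Q(t)=e^{ct}+O(t^{k+2})$, which forces $c=0$ and $Q=1$. Compactness of $\{\tau=1\}$ proves (S3). When $c=0$, the maximum may be restricted to $j\le k$.

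## S2 Proof of Theorem 1

If the theorem fails, there is a sequence of loading configurations with $A_r>0$ and $\Delta_k(\mathscr C)/A_r^{1/2}\to0$ in probability. We suppress the sequence index and pass to subsequences when needed. Lemma S1 gives $A_2\to0$, so $s=A_r^{1/(2r)}\to0$. Choose $G=F_{c,Q}\in\mathcal G_k(\mathscr C)$ with
$$\|G-\overline F\|_\infty=o_{\mathbb P}(s^r).$$

**Localization.** The Hermite expansion of an indicator and (1) give $\mathbb E\{\overline F(z)-\Phi(z)\}^2\le A_1\to0$. By monotonicity, $\overline F$ and $G$ converge uniformly to $\Phi$ in probability. By (S1), $c$ stays in a fixed compact set with probability tending to one. The identity $f_{c,Q}=\phi$ forces $c=0$ and $Q=1$. Compactness therefore gives $\tau\to0$ in probability. In case (a), it follows that $c=0$ with probability tending to one.

**Comparison of moments.** Fix $1\le j\le r$ and $\eta\in(0,1]$. There is $g\in C_c^\infty(\mathbb R)$ such that $g-\operatorname{He}_j$ has $L^2(\phi)$ norm at most $\eta$ and is orthogonal to all polynomials of degree at most $r$. To obtain it, approximate $\operatorname{He}_j$ and correct the first $r+1$ coefficients with fixed compactly supported functions.

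By (1), $\int(g-\operatorname{He}_j)\,d\overline F$ has second moment at most $\eta^2A_r$. By (S2), the corresponding integral against $G$ is at most $C\tau^{r+1}$ in absolute value when $\tau\le1$. Also, $|\int g\,d(G-\overline F)|\le\|g'\|_1\|G-\overline F\|_\infty$. Hence
$$|\mu_j-W_j|\le o_{\mathbb P}(s^r)+\eta s^rY+C\tau^{r+1},\qquad\mathbb EY^2\le1.\tag{S4}$$
Since $\mathbb EW_j^2\le j!s^{2j}$, (S3) and (S4) give $\tau\le O_{\mathbb P}(s)+C\tau^{1+1/r}$. Thus $\tau=O_{\mathbb P}(s)$. Letting $\eta\downarrow0$ in (S4) yields
$$(\mu_j-W_j)/s^j\to0\quad\text{in probability},\qquad j\le r.\tag{S5}$$

**The limiting constraint.** Along a subsequence, $(W_j/s^j)_{1\le j\le r}$ converges in law to a vector $V$. All moments converge by hypercontractivity. In particular, $\mathbb EV_r=0$ and $\mathbb EV_r^2=r!$. By anticoncentration, each $V_j$ is either zero almost surely or nonzero almost surely. By (S5), $(\mu_j/s^j)_j$ has the same limit.

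For $v\in\mathbb R^r$, put $v_0=1$ and $P_v(x)=\sum_{j=0}^r\binom rjv_jx^{r-j}$. Equation (2) gives
$$P_\mu(x)=r!\sum_{j=0}^k\frac{\beta_j(x-c)^{r-j}}{(r-j)!},$$
which is divisible by $(x-c)^{r-k}$. Each constraint below defines a closed set and is preserved by the rescaling, so it passes to $V$.

In case (a), $\mu_k=k!\beta_k\ge0$ when $c=0$. Thus $V_k\ge0$ almost surely, contradicting its zero mean and positive variance.

In case (b), $P_V$ has a root in $[0,\infty)$ almost surely. By (1), all mixed moments of $V$ are nonnegative. Apply Lemma S2 to the coordinates that are not identically zero. With positive probability, all $V_j\ge0$ and $V_r>0$. On this event $P_V>0$ on $[0,\infty)$, a contradiction.

In case (c), $P_V$ has a real multiple root almost surely. This contradicts Lemma S3. ∎

## S3 Proof of Theorem 2

Let $\overline f$ be the pooled density, and put
$$f_{<r}=\phi\sum_{j<r}W_j\operatorname{He}_j/j!,\qquad\Theta=\max_{1\le j<r}|W_j|^{1/j}.$$
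The variance floor gives $\overline f/\phi\in L^2(\phi)$ and $A_j\le(1-\sigma_*^2)^{j-r}A_r$ for $j\ge r$. Cauchy–Schwarz and hypercontractivity give
$$\mathbb E\|\overline f-f_{<r}\|_1\le A_r^{1/2}/\sigma_*,\qquad\mathbb E\Theta^r\le C\sum_{1\le j<r}A_j^{r/(2j)}\le CA_r^{1/2}.$$
It suffices to find a density in the family within $C\Theta^r$ of $f_{<r}$ in $L^1$ whenever $0<\Theta\le\Theta_0$, for a small $\Theta_0=\Theta_0(k)$. Otherwise we use $\phi$. It equals $f_{<r}$ if $\Theta=0$, and its distance from $\overline f$ is at most $2\le C\Theta^r$ if $\Theta>\Theta_0$.

**Matching moments.** Define
$$\gamma_j(x)=\sum_{m=0}^j\frac{W_mx^{j-m}}{m!(j-m)!},\qquad Q_x(t)=\sum_{j=0}^k\gamma_j(x)t^j .$$
Then $\gamma_j'=\gamma_{j-1}$, and $\gamma_j(x)$ is the coefficient of $t^j$ in $e^{xt}\sum_mW_mt^m/m!$.

For $r=k$, take $c=0$ and $Q(t)=\sum_{j<k}W_jt^j/j!$.

For $r=k+1$, take $c=C_1\Theta$ and $Q=Q_c$. Here $\gamma_j(c)=c^j\{1/j!+O(1/C_1)\}$. Since $k$ is even, $\sum_{j\le k}y^j/j!$ is bounded below by a positive multiple of $(1+|y|)^k$. Hence $Q\ge0$ when $C_1$ is large enough.

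For $r=k+2$, take a global minimizer $c$ of $\gamma_{k+2}$, as in (3), and $Q=Q_c$. Then $\gamma_{k+1}(c)=0$, which implies $|c|\le C\Theta$. Taylor's formula and $\int_0^\infty e^{-y}y^m\,dy=m!$ give, for $t\ne0$,
$$Q(t)=t^{k+2}\int_0^\infty e^{-y}\{\gamma_{k+2}(c+y/t)-\gamma_{k+2}(c)\}\,dy\ge0 .$$

In all three cases $\tau\le\bar\tau:=C\Theta$, and (2) gives $\mu_j=W_j$ for $j<r$. For small $\Theta_0$ we have $c\in\mathscr C$, and (S2) gives $\|f_{c,Q}-f_{<r}\|_1\le C\Theta^r$.

**Restoring nonnegativity.** For $\lambda\ge0$, let $R=\sum_j\beta_j\operatorname{He}_j+\lambda\bar\tau^k\operatorname{He}_k$. With $y=\bar\tau x$ and $\bar\tau\le1$,
$$|R(x)-Q(x)-\lambda y^k|\le C_0(1+\lambda)\bar\tau^2(1+|y|)^k .$$
If $|y|\le1/3$, then $Q(x)\ge1/2$. If $|y|>1/3$, then $|Q(x)|\le(1+|y|)^k\le4^ky^k$.

For small $\bar\tau$, the choice $\lambda=2\cdot4^k$ therefore makes $R\ge0$. When $Q\ge0$, the smaller choice $\lambda=2\cdot4^kC_0\bar\tau^2$ suffices. The correction preserves total mass. Its $L^1$ cost is $O(\Theta^k)$ in the first case and $O(\Theta^{k+2})$ in the other two. ∎

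## S4 Proof of Theorem 3

Put $b=\Phi^{-1}(q/\pi_0)$. Convergence of random probability measures below means weak convergence together with convergence of all moments, in probability. Equivalently, the quantile functions converge in every $L^p(0,1)$, $p<\infty$, in probability. We have $b_n\to b$, and the empirical law of the center converges to $\mathcal C_b\phi$.

Consider either an unshifted candidate or the candidate $(1,16)$. Its population conditional log-likelihood has a unique maximizer $f_*(z)=\phi(z+c)R_*(z)$, and $\inf R_*>0$. For $c=0$ this maximizer is $\phi$. For $(1,16)$ it is the density $f_b$ of Lemma S4.

**Convergence of fits.** Suppose that measures $\nu_n$ converge to $\nu$, and that admissible polynomial factors $R_n$ converge to $R$. For each $\eta>0$, eventually $R_n\le R+\eta(1+z^2)^{k/2}$. Integrating and letting $\eta\downarrow0$ gives
$$\limsup\int\log R_n\,d\nu_n\le\int\log R\,d\nu.\tag{S6}$$
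Also, $\int\log R_*\,d\nu_n\to\int\log R_*\,d\nu$. By compactness, applied along almost surely convergent subsequences, sample maximizers converge to $f_*$ whenever it uniquely maximizes the limiting criterion. This applies to the initializer, because its normalizer $F_f(b)$ is continuous and positive.

Assume inductively that the incoming density converges to $f_*$ and the boundary to some $a\ge b$. Assume also that the retained values, each with mass $1/(n-\lfloor qn\rfloor)$, converge to the restriction of $\mathcal T_bf_*$ to $(b,a]$.

By (S1) and the conditional law of large numbers, each fresh batch converges to $\mathcal T_af_*$. The rank-averaged batch has the same limit, since its quantile function is the average of the batch quantile functions. This gives the next boundary and retained measure the asserted form. Each complete pseudo-sample converges to $\mathcal T_bf_*$.

With $\omega=F_{f_*}(b)$, the limiting refit criterion is
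$$\omega\int\mathcal C_b\phi\log\mathcal C_bf+\big[\omega\log F_f(b)+(1-\omega)\log\{1-F_f(b)\}\big]+(1-\omega)\int\mathcal T_bf_*\log\mathcal T_bf .$$
All three terms are maximized at $f_*$, the first uniquely. This is the usual EM fixed-point property (Dempster, Laird and Rubin, 1977). The refits and their average therefore converge to $f_*$, completing the induction.

**Comparison of scores.** Define
$$J_b(f)=q\int\mathcal C_b\phi\log f+(1-q)\int\mathcal T_bf\log f .$$
By (S6), $\overline{\mathrm{BIC}}_{0,k}/n\le J_b(\phi)+o_{\mathbb P}(1)$ for each $k\in\mathscr K$.

For $(1,16)$, the polynomial $R_*$ is positive and has full degree. Hence $\widehat f_{1,16}/f_b\to1$ uniformly, and $\overline{\mathrm{BIC}}_{1,16}/n\to J_b(f_b)$. Lemma S5 gives $J_b(f_b)>J_b(\phi)$ when $\pi_0=1$. By the continuity in Lemma S4, this persists for $\pi_0\in[\pi_*,1]$ with some $\pi_*<1$. Thus $\mathbb P(\widehat c>0)\to1$.

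**False discoveries.** By (S1), the positively shifted candidates satisfy $\{1-G(z)\}/\{1-\Phi(z)\}\to0$ uniformly as $z\to\infty$. We can therefore choose $z_0$ so that, with $\delta=\{1-\Phi(z_0)\}/2$, all of them satisfy $1-G(z_0)\le\alpha\delta$. On $\{\widehat c>0\}$, this gives $\|\widehat F-\Phi\|_\infty\ge\delta$.

With probability tending to one, at least $\delta n$ null statistics exceed $z_0$. Their fitted $p$-values are at most $\alpha\delta$, so BH rejects all of them. The false discovery proportion is then at least $1-(n-n_0)/(\delta n)$. Taking expectations completes the proof. ∎

## S5 Proof of Corollary 1

A linear combination of two densities with shifts $c,c'\in[-1,1]$ equals $\phi y$, where $(\partial+c)^{k+1}(\partial+c')^{k+1}y=0$. Every solution of this equation satisfies
$$\int\phi|y|\le C_{k,b}\sup_{z\le b}\Big|\int_{-\infty}^z\phi y\Big|.\tag{S7}$$
To see this, normalize the initial data at zero to a unit vector. The solutions depend continuously on these data and on $(c,c')$, and they share an exponential envelope. The supremum is therefore continuous on a compact parameter set, and it is positive by analyticity. The left side is bounded on the same set.

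For $G\in\mathcal G_k(\mathscr C)$, put $D=\|G-\overline F\|_\infty+\|\mathbb F_0-\overline F\|_\infty+(N_1+1)/n_0$. Comparing with $(n_0/n,G)$ in (4) gives
$$\sup_{z\le b}\big|(n\widetilde a/n_0)\widetilde F(z)-G(z)\big|\le2D .$$
By (S7), the supremum over $\mathbb R$ is at most $C_{k,b}D$. Letting $z\to\infty$ gives the same bound for $|n\widetilde a/n_0-1|$. Hence $\|\widetilde F-\overline F\|_\infty\le C_{k,b}D$. Minimize over $G$ and apply Theorem 2. ∎

## S6 Technical lemmas

**Lemma S1 (Strong dependence).** *Along any sequence of loading configurations with $\inf A_2>0$, the error $\Delta_k(\mathbb R)$ does not tend to zero in probability.*

**Lemma S2 (Positive orthant).** *Let $V_1,\ldots,V_m$ be almost surely nonzero, with all mixed moments nonnegative. Suppose that, for some constants $B$ and $\beta$, $\|V_j\|_p\le Bp^\beta$ for all $j$ and all $p\ge2$. Then $\mathbb P(V_1>0,\ldots,V_m>0)>0$.*

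**Lemma S3 (Multiple roots).** *Let $r\ge2$, and let $Y=(Y_1,\ldots,Y_r)$ run through a sequence of polynomial vectors in standard Gaussian variables of any finite dimension. Suppose that $\mathcal LY_j=-jY_j$, $\mathbb EY_j^2\le j!$ and $\mathbb EY_r^2=r!$. If $Y$ converges in law to $V$, then with positive probability $P_V$ has no real multiple root.*

For the next two lemmas, put $\kappa(y)=y-1-\log y$ and
$$\mathcal K_b(R)=\int_{-\infty}^b\phi(x)\,\kappa\{e^{-x}R(x)\}\,dx .$$

**Lemma S4 (Shifted conditional fit).** *Among polynomials of degree at most $16$ that are nonnegative on $(-\infty,b]$, $\mathcal K_b$ has a unique minimizer $R$. It has degree $16$, is positive on $\mathbb R$, and depends continuously on $b$. The density $f_b\propto\phi e^{-x}R$ uniquely maximizes $\int\mathcal C_b\phi\log\mathcal C_bf$ for the candidate $(1,16)$.*

*The function $\epsilon=1-e^{-x}R$ satisfies $\int_{-\infty}^b\phi\epsilon=0$. It has exactly $17$ real zeros, all below $b$. The polynomial $R-R'$ has $16$ real zeros, all below the largest zero of $\epsilon$.*

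**Lemma S5 (Score gap).** *If $\Phi(b)=q=0.85$, then $J_b(f_b)>J_b(\phi)$.*

## S7 Proof of Lemmas S1–S5

### S7.1 Proof of Lemma S1

Suppose that $\Delta_k(\mathbb R)\to0$ in probability. The matrix $n_0^{-1}\sum_i\ell_i\ell_i^{\mathsf T}$ has trace at most one and squared Frobenius norm $A_2$. For a leading unit eigenvector $v$, the numbers $a_i=\ell_i^{\mathsf T}v$ therefore have mean square at least $A_2$. Along a subsequence, their empirical law converges to a law $H$ on $[-1,1]$. Let $I$ be an independent uniform null index.

First suppose that $H$ is not a point mass. There are $x<y$ and $\eta>0$ such that $\{a_I\le x\}$ and $\{a_I\ge y\}$ eventually both have probability at least $5\eta$. By (S1), choose $B$ so that every member of $\mathcal G_k(\mathbb R)$ gives mass at least $1-\eta$ to some interval of length $B$. Enlarge $B$ so that $\mathbb P(|Z_I|>B\mid U)\le\eta$ with probability at least $1/2$.

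Fix $\lambda>3B/(y-x)$. Replacing $U$ by $U+\lambda v$ replaces $Z_I$ by $Z_I+\lambda a_I$. With probability at least $1/2$, the resulting pooled null gives mass at least $4\eta$ to each of two half-lines more than $B$ apart. Its distance from the family is then at least $3\eta$. The likelihood ratio of this translation has second moment $e^{\lambda^2}$. Cauchy–Schwarz gives $\mathbb P\{\Delta_k(\mathbb R)\ge3\eta\}\ge e^{-\lambda^2}/4$, a contradiction.

Thus $H$ is a point mass at some $a\ne0$. The conditional law of $Z_I-av^{\mathsf T}U$ is a translate of $\overline F$, so it is within $o_{\mathbb P}(1)$ of a random $F_{c,Q}$. Its unconditional law is the average of the laws $N(0,1-2aa_i+a^2)$ and converges to $N(0,1-a^2)$.

By (S1), the parameters $(c,Q)$ are tight. For a subsequential limit, $\mathbb EF_{c,Q}$ is the CDF of $N(0,1-a^2)$. Therefore $\int e^{z^2/2}f_{c,Q}(z)\,dz$ has finite expectation. But its integrand is $e^{-cz}$ times a nonzero nonnegative polynomial, so the integral is always infinite. ∎

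### S7.2 Proof of Lemma S2

The function $\Lambda(t)=\log\mathbb E\prod_j|V_j|^{t_j}$ is convex. On $[0,6N]^m$, it is $O(N\log N)$ in absolute value as $N\to\infty$. The upper bound follows from the moment assumption. The lower bound holds because $\min_j|V_j|$ exceeds some positive constant with positive probability.

For nonempty $S\subset\{1,\ldots,m\}$ with indicator vector $e_S$, put
$$D_S(t)=\Lambda(t+2e_S)-2\Lambda(t+e_S)+\Lambda(t)\ge0 .$$
Comparison with chords of length $N$ gives $|\Lambda(t+e_S)-\Lambda(t)|=O(\log N)$ on $[2N,4N]^m$.

The box $\{2N,2N+2,\ldots,4N-2\}^m$ splits into at most $mN^{m-1}$ progressions with step $2e_S$. Along each, the sum of $D_S$ is at most the total increase in slope, which is $O(\log N)$. The average of $\sum_SD_S$ over the box thus tends to zero. For any $\eta>0$, some $t$ with even coordinates therefore satisfies $e^{D_S(t)}-1\le\eta^2$ for all $S$.

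Let $\mathbb P_t$ have density proportional to $\prod_jV_j^{t_j}$, and put $V_S=\prod_{j\in S}V_j$. Under $\mathbb P_t$, the ratio $|V_S|/\mathbb E_t|V_S|$ has mean one and variance at most $\eta^2$. Since $\mathbb E_tV_S\ge0$, it follows that $\mathbb E_t\operatorname{sgn}V_S\ge-\eta$. Hence
$$\mathbb P_t(V_1>0,\ldots,V_m>0)=2^{-m}\Big(1+\sum_{S\ne\varnothing}\mathbb E_t\operatorname{sgn}V_S\Big)\ge2^{-m}-\eta .$$
Take $\eta<2^{-m}$ and use $\mathbb P_t\ll\mathbb P$. ∎

### S7.3 Proof of Lemma S3

Suppose otherwise. Then $P_v$ has a real multiple root for every $v$ in the support of $V$.

**A smooth root.** Choose $v^*$ in the support so that $P_{v^*}$ has as many distinct complex roots as possible. Let $\xi^*$ be a real root of multiplicity $m\ge2$. For $v$ near $v^*$, the roots of $P_v$ form one cluster around each root of $P_{v^*}$. If $v$ is in the support, maximality forces each cluster to be a single root. The root near $\xi^*$ then has multiplicity $m$ and is real by conjugation symmetry.

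Let $p_v=P_v^{(m-2)}$, of degree $\nu=r-m+2$. Primes denote derivatives in $x$. The implicit function theorem gives a smooth solution $\xi(v)$ of $p_v'(\xi(v))=0$ on a ball around $v^*$, with $\xi(v^*)=\xi^*$. On a small enough ball, $p_v''(\xi(v))$ has constant sign and is bounded away from zero. At support points in this ball, $\xi(v)$ is the $m$-fold root, so $h(v)=p_v(\xi(v))$ vanishes.

Choose a smooth $\chi$ with compact support in the ball, with $0\le\chi\le1$ and $\chi(v^*)=1$. Extend $\xi$ and $h$ from a neighborhood of that support to smooth compactly supported functions. From now on, all three functions are evaluated at $Y$.

**Two identities.** For fixed $x$, the eigenvalue relations give $\mathcal Lp=xp'-\nu p$ and $\mathcal Lp'=xp''-(\nu-1)p'$. Differentiating $p'(\xi)=0$ gives $(\nabla p')(\xi)=-p''\nabla\xi$. On $\{\chi>0\}$, the chain rule applied to $p(\xi)$ and $p'(\xi)$ now yields
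$$\mathcal Lh=-\nu h-p''|\nabla\xi|^2,\tag{S8}$$
$$0=p''(\xi+\mathcal L\xi)+2(\nabla p'')\cdot\nabla\xi+p'''|\nabla\xi|^2.\tag{S9}$$
Derivatives of $p$ are taken at fixed $x$ and then evaluated at $x=\xi$.

**Passage to the limit.** We have $\mathbb E|\nabla Y_j|^2=j\mathbb EY_j^2$. Hypercontractivity therefore bounds $|\nabla Y|$ in $L^4$ and $\mathcal L\chi$ in $L^2$. The bounded variable $h\mathbf 1\{Y\in\operatorname{supp}\chi\}$ tends to zero in probability. Thus $\mathbb E[\chi h]\to0$ and $\mathbb E[\chi\mathcal Lh]=\mathbb E[h\mathcal L\chi]\to0$. By (S8),
$$\mathbb E[\chi|\nabla\xi|^2]\to0 .$$
Multiply (S9) by $\chi^2\xi/p''$, take expectations, and integrate the term containing $\mathcal L\xi$ by parts. With a constant $C$ that does not vary along the sequence,
$$\mathbb E[\chi^2\xi^2]\le C\,\mathbb E\big[\chi(|\nabla Y||\nabla\xi|+|\nabla\xi|^2)\big]\to0 .$$
Hence $\xi(V)=0$ almost surely on $\{\chi(V)>0\}$, an event of positive probability. On this event, $V_r=P_V(0)=0$. Anticoncentration for $Y_r$ gives $\mathbb P(V_r=0)=0$, a contradiction. ∎

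### S7.4 Proof of Lemma S4

The functional $\mathcal K_b$ is strictly convex and lower semicontinuous. It is coercive because $\kappa(y)\ge y/2-1$. Hence it has a unique minimizer $R$, which is not identically zero. Let $j=\deg R$.

Take a polynomial $P$ of degree at most $16$ that is nonnegative on $(-\infty,b]$. The one-sided derivative in direction $P$ gives
$$\int_{-\infty}^b\phi\epsilon P/R\le0.\tag{S10}$$
With $P=1$, this shows that $1/R$ is locally integrable on $(-\infty,b]$. Thus $R$ is bounded away from zero there. If $\deg P\le j$, then $P/R$ is bounded on this half-line, so variations of both signs are allowed. Therefore
$$\int_{-\infty}^b\phi\epsilon P/R=0\qquad(\deg P\le j).\tag{S11}$$
Taking $P=R$ gives $\int_{-\infty}^b\phi\epsilon=0$.

By (S11), $\epsilon$ changes sign at least $j+1$ times below $b$. By Rolle's theorem, $e^x-R$ has at most $j+1$ real zeros counted with multiplicity. So there are exactly $j+1$, all simple and below $b$. Let $\Pi$ be the monic polynomial with these zeros. Since $\epsilon$ is negative near $-\infty$ and positive near $+\infty$, the degree $j$ is even and $\epsilon\Pi\ge0$.

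Suppose $j\le14$. For each $A$, the polynomial $P=(x+A)\Pi+BR$ is nonnegative on $(-\infty,b]$ when $B$ is large. Then (S10) and (S11) give $\int_{-\infty}^b\phi\epsilon\Pi(x+A)/R\le0$, which fails for large $A$. Hence $j=16$, and the leading coefficient of $R$ is positive.

Rolle's theorem places all $16$ zeros of $\epsilon'=e^{-x}(R-R')$ between those of $\epsilon$. Thus $e^{-x}R$ decreases strictly to zero on $[b,\infty)$, and $R>0$ everywhere. Near this minimizer, $\mathcal K_b$ is smooth in $(b,R)$ with positive definite Hessian in $R$. The implicit function theorem gives continuity in $b$.

Finally, the densities of the candidate $(1,16)$ are those proportional to $\phi e^{-x}P$ with $P\ge0$ and $\deg P\le16$. For such a density $f$,
$$\min_{\lambda>0}\mathcal K_b(\lambda P)=\Phi(b)\operatorname{KL}(\mathcal C_b\phi\,\|\,\mathcal C_bf).$$
This identifies $f_b$ as the unique conditional fit. ∎

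### S7.5 Proof of Lemma S5

Here $1.03<b<1.04$ and $\phi(b)>0.233$. Put $K=\mathcal K_b(R)$, $\epsilon_0=\epsilon(b)>0$ and $\epsilon_1=\epsilon'(b)>0$. The numerical bounds below are not optimized.

By Lemma S4, $(R-R')(b+y)$ has nonnegative coefficients as a polynomial in $y$. Since $\epsilon(\infty)=1$,
$$\epsilon'(b+y)=\sum_{j=0}^{16}\lambda_j\frac{e^{-y}y^j}{j!},\qquad\lambda_j\ge0,\quad\sum_j\lambda_j=1-\epsilon_0,\quad\lambda_0=\epsilon_1.\tag{S12}$$
In particular, $0\le\epsilon'\le1$ on $[b,\infty)$.

**Loss in the center.** Compare $R$ with $P(x)=e^{-5/2}\sum_{j\le16}y^j/j!$, where $y=x+5/2$. Then
$$1-e^{-x}P(x)=\int_0^y\frac{e^{-u}u^{16}}{16!}\,du .$$
For $0\le y\le3.54$, this Poisson tail probability is at most
$$\frac{e^{-3.54}\,3.54^{17}}{17!\,(1-3.54/18)}<2.2\times10^{-7}.$$
Since $\kappa(1-u)\le u^2$ for $0\le u\le1/2$, this range contributes less than $5\times10^{-14}$ to $\mathcal K_b(P)$.

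For $y=-u<0$, we have $0\le e^{-x}P-1\le e^uu^{17}/17!$. Use $\kappa(1+v)\le v^2/2$ for $v\ge0$, and $u^2e^{-u/2}\le(4/e)^2$. This range contributes at most
$$\frac{e^{-25/8}}{2(17!)^2}\int_0^\infty\phi(u)e^{-u/2}u^{34}\,du\le\frac{e^{-25/8}(4/e)^2\,31!!}{4(17!)^2}<4\times10^{-14}.$$
Hence $K<10^{-13}$.

**Error at the cutoff.** To the right of the largest zero of $\epsilon$, the polynomial $R-R'$ is positive and increasing. On the part of $[b-1,b]$ beyond that zero, we therefore have $\epsilon'\le e\epsilon_1$. It follows that $\epsilon(b-u)\ge\epsilon_0-e\epsilon_1u$ whenever $u\in[0,1]$ and the right side is nonnegative. Since $\kappa(1-u)\ge u^2/2$ on $[0,1)$,
$$K\ge\frac{\phi(b)}6\,\epsilon_0^2\min\Big\{1,\frac{\epsilon_0}{e\epsilon_1}\Big\}.$$
If $\epsilon_0\ge e\epsilon_1$, this gives $\epsilon_0^2\le26K$. Otherwise it gives $\epsilon_0^4\le26K(e\epsilon_1)^2$. In both cases,
$$\epsilon_0^2\le26K+5\times10^{-6}\epsilon_1.\tag{S13}$$
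In particular, $\epsilon_0<0.01$.

**The score difference.** Let $X\sim\mathcal T_b\phi$, $\theta=\mathbb E\epsilon(X)\in(0,1)$ and $p=0.15$. Then $f_b=\phi(1-\epsilon)/(1-p\theta)$ and $\int_{-\infty}^b\phi\log(1-\epsilon)=-K$. Writing $\epsilon$ for $\epsilon(X)$ inside expectations,
$$J_b(f_b)-J_b(\phi)=-K-\log(1-p\theta)+\frac p{1-\theta}\Big\{\mathbb E[(1-\epsilon)\log(1-\epsilon)]+\operatorname{Cov}(\epsilon,X^2/2)\Big\}.$$
Jensen's inequality bounds the expectation below by $(1-\theta)\log(1-\theta)$. Also, $-\log(1-p\theta)\ge p\theta$ and $\theta+\log(1-\theta)\ge-\theta^2/\{2(1-\theta)\}$. Thus
$$J_b(f_b)-J_b(\phi)\ge-K+\frac{p\,\Gamma}{1-\theta},\qquad\Gamma=\operatorname{Cov}(\epsilon,X^2/2)-\theta^2/2.\tag{S14}$$

**Gain in the tail.** Let $S(t)=\mathbb P(X>t)$, let $h=\phi/(1-\Phi)$ be the normal hazard, and put
$$m(t)=\mathbb E(X^2/2\mid X>t)=\{1+th(t)\}/2 .$$
Writing $\epsilon(X)=\epsilon_0+\int_b^X\epsilon'$ gives
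$$\theta-\epsilon_0=\int_b^\infty S\epsilon',\qquad\operatorname{Cov}(\epsilon,X^2/2)=\int_b^\infty S\epsilon'\{m-m(b)\}.$$
Because $\epsilon'\le1$, we have $(\theta-\epsilon_0)^2/2\le\int_b^\infty S(t)\epsilon'(t)\big(\int_b^tS\big)\,dt$. Together with $\theta^2\le\frac87(\theta-\epsilon_0)^2+8\epsilon_0^2$, this yields
$$\Gamma\ge\int_b^\infty S\epsilon'w-4\epsilon_0^2,\qquad w(t)=m(t)-m(b)-\frac87\int_b^tS.\tag{S15}$$

The normal hazard is increasing and convex (Sampford, 1953), and $h'=h(h-t)$. For $t\ge1$, it follows that $m'(t)\ge h(1)^2/2>1.16>8/7$. Hence $w\ge0$ on $[b,\infty)$. Moreover, $m(b)<1.31$, $\int_b^\infty S=h(b)-b<0.52$ and $m(t)\ge(1+t^2)/2$. So $w\ge3$ on $[3,\infty)$.

Put $t=b+y$. For $2\le y\le2.5$, we have $S\ge1.3\times10^{-3}$, and (S12) gives $\epsilon'\ge0.08\epsilon_1$. This interval contributes at least $10^{-4}\epsilon_1$ to the integral in (S15).

For $2.5\le y\le3.5$, (S12) gives $\epsilon'\ge0.99\,e^{-y}y^{16}/16!$. The function $S(b+y)\cdot e^{-y}y^{16}/16!$ is log-concave. Its values at the two endpoints exceed
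$$(1.3\times10^{-3})(9\times10^{-9})\quad\text{and}\quad(1.8\times10^{-5})(7\times10^{-7}),$$
so it exceeds $1.1\times10^{-11}$ throughout. This interval contributes at least $3\times10^{-11}$.

Combining these bounds with (S13) and (S15),
$$\Gamma\ge3\times10^{-11}+10^{-4}\epsilon_1-104K-2\times10^{-5}\epsilon_1>10^{-11}.$$
Therefore $p\Gamma>10^{-12}>K$, and (S14) proves the lemma. ∎
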